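# Cube-root and slower rates for the mean in normal regression with a misspecified power link for the dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study joint, possibly SCAD-penalized, likelihood estimation in normal linear regression when the mean is correctly specified and the dispersion is fitted with a wrong power link $\phi^{1/k}$, $k>1$. The covariates are bounded, the $q$ dispersion covariates are uniform on a cube, and the true variance is continuous and positive. We show that the wrong link can change the rate of convergence for the mean. With a fixed number of unpenalized mean coefficients, some local maximizer always attains the rate $n^{-1/(k+1)}$ up to logarithms, and $n^{-1/2}$ if $q\le k+1$. For every $q>k+1$ there are true models, with a power link arbitrarily close to the fitted one, in which no solution of the likelihood equations beats $n^{-1/(k+1)}$. The same occurs for certain log-linear variances. In these examples one observation determines the limit law, and variable selection for the dispersion fails. For the square-root link the rate is $n^{-1/3}$, and the limit involves the reciprocal cube root of a normal variable.

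**Keywords and phrases:** dispersion link, misspecification, non-regular asymptotics, proper dispersion models, SCAD, variable selection.

## 1. Introduction

### 1.1. From orthogonality to misspecified dispersion models

Antoniadis, Gijbels, Lambert-Lacroix and Poggi [1] study penalized estimation of mean and dispersion in proper dispersion models. Relying on Fisher-orthogonality, they obtain a local maximizer with the parametric rate and the correct zero coefficients. Their Section 8.4.1 lists the power links as alternatives to the log link and leaves open the effect of a wrong choice. They expect some loss of efficiency, but believe that existence and consistency of the mean estimator survive if the resulting dispersion is regular and uniformly bounded. A simulation with a square-root like link supports this.

Classical theory points the same way. At an interior pseudo-true value, a correctly specified mean is estimated at rate $n^{-1/2}$ ([12], [7], [4]). Weighted least squares with a wrong variance model keeps this rate under regularity conditions on the fitted weights ([8]). Consistency under a misspecified nuisance component is studied in [2]. Spady and Stouli [10] note that the Gaussian pseudo-true value may fail to exist or be unique, and turn to a convex criterion.

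The closest negative results that we know concern empirical likelihood. Schennach [9] shows that it loses root-$n$ consistency under misspecified unbounded moment conditions. Ghosh and Chaudhuri [6] show that one extreme observation then receives an exceptional weight. A similar concentration of weight drives our results. Here, however, the design is bounded and the parameter of interest is correctly specified.

### 1.2. What a wrong power link costs

A power link requires a positive linear predictor. Under misspecification this constraint can bind, and the dispersion score then has a deficit of order $n$. We show that an extreme design point can make up the deficit by acquiring a weight of order $n^{k/(k+1)}$.

For the normal linear model with uniform dispersion covariates, this determines how far the theorems of [1] extend to a wrong power link.

(i) With a fixed number of unpenalized mean coefficients, existence and consistency hold without assuming any bound on the fitted dispersion. The worst-case rate is $n^{-1/2}$ for $q\le k+1$, and $n^{-1/(k+1)}$, up to logarithms, for $q>k+1$.

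(ii) Under a boundary condition, verified for log and power true links, we obtain the exact rate and limit law. Every polynomially consistent solution then selects an irrelevant dispersion covariate, however slowly the penalty vanishes.

(iii) Under that condition, with $q>2k$ and $p$ independent uniform mean covariates, solutions near the pseudo-true dispersion cease to exist when $n^{1/(k+1)}\ll p\le n^{1/2-\delta}$ and the mean penalty is $o(1/p)$. The exponent $1/(k+1)$ is sharp.

The lower bounds concern the joint likelihood method. Ordinary least squares keeps its usual rate in all our examples.

Section 2 introduces the model. The theorems and their proofs are in Section 3, the examples in Section 4, and a discussion in Section 5.

## 2. The working model and its pseudo-true dispersion

### 2.1. Penalized likelihood

We observe $n$ independent copies of $(Y,X,U)$, with
$$Y=X^T\beta^*+e,\qquad e=\sigma(U)\xi .$$
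Here $\xi$ is standard normal, $X\in[-1,1]^p$ contains an intercept, and $U$ is uniform on $K=[-1,1]^q$. The conditions in the Appendix are in force throughout. A covariate is called *auxiliary* if it is uniform on $[-1,1]$ and independent of $\xi$ and all other covariates.

The working model is $\phi^{1/k}=t_\gamma(U)=\gamma_0+\sum_j\gamma_jU_j$, with $k>1$. Put $Z=(1,U^T)^T$ and
$$t_i=t_\gamma(U_i),\qquad w_i=t_i^{-k},\qquad r_i=Y_i-X_i^T\beta,\qquad \psi_i=t_i^{-1}-r_i^2t_i^{-k-1}.$$
For $\gamma$ in $\Gamma_n=\{\gamma:\min_it_i>0\}$, the penalized log-likelihood is
$$J(\beta,\gamma)=-\frac12\sum_{i=1}^n(k\log t_i+w_ir_i^2)-n\sum_j\rho_{\lambda_1}(|\beta_j|)-n\sum_j\rho_{\lambda_2}(|\gamma_j|).$$
Intercepts are not penalized, and $\lambda_1,\lambda_2$ may be zero. The SCAD penalty [5] satisfies $0\le\rho_\lambda'\le\lambda$ and $\rho_\lambda'(x)=0$ for $x\ge a\lambda$, with $a$ fixed.

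A *critical point* is a solution of the first-order conditions, where the derivative of a penalty at zero may be any number in $[-\lambda,\lambda]$. Every local maximizer is a critical point. Write $\mathbb P_n$ for sample averages. The conditions in $\beta$ and in $\gamma$ imply, respectively,
$$\mathbb P_n(wr)=0,\qquad \|\mathbb P_n(wrX)\|_\infty\le\lambda_1, \tag{2.1}$$
$$\mathbb P_n\psi=0,\qquad \|\mathbb P_n(\psi Z)\|+|\mathbb P_n(t\psi)|\le C\lambda_2. \tag{2.2}$$
Positive constants $c,C$ do not depend on $n$ or $p$, and may change between occurrences.

Fix any $0<\delta<1/(2k+2)$ and let
$$B_n=\{\beta:\|\beta-\beta^*\|\le p^{-1/2}n^{-\delta}\}.$$
On $B_n$ we have $|r_i-e_i|\le n^{-\delta}$. Let $\mathcal R_n$ be the set of $(\beta,\gamma)\in B_n\times\Gamma_n$ that satisfy the first-order conditions in $\gamma$.

### 2.2. Pseudo-true values

For an affine function $t\ge0$ on $K$, put $\bar\psi_t=t^{-1}-\sigma^2t^{-k-1}$. We call $t$, or its coefficient vector, *pseudo-true* if $\mathbb Et^{-k-1}<\infty$ and
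$$\mathbb E(t\bar\psi_t)=0,\qquad \mathbb E(f\bar\psi_t)\ge0\quad\text{for every affine } f\ge0\text{ on }K. \tag{2.3}$$
These are the first-order conditions for minimizing the Kullback–Leibler criterion $\mathbb E(k\log t+\sigma^2t^{-k})$ subject to $t\ge0$. The multiplier is $\Lambda=\mathbb E\bar\psi_t\ge0$. We use two elementary facts.

**(F1)** If $\Lambda=0$, then $\mathbb E(f\bar\psi_t)=0$ for all affine $f$, by (2.3) applied to $C\pm f$. If $\Lambda>0$, then $t$ has a zero in $K$, by (2.3) applied to $t-\min_Kt$.

**(F2)** If $t\ge0$ has a zero in $K$ and $q_0\ge1$ nonzero slopes, then $P(t\le s)=cs^{q_0}$ for small $s$. Thus $\mathbb Et^{-\kappa}<\infty$ exactly when $\kappa<q_0$. For a pseudo-true $t$ this forces $q_0>k+1$.

The lower bounds use one of the following conditions, which are verified in Section 4.

**(A)** Every pseudo-true value has $\Lambda>0$.

**(B)** There is only one pseudo-true value $\gamma^*$, it has $\Lambda>0$, and none of its slopes is zero.

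## 3. Theoretical results

The first theorem requires neither condition.

**Theorem 3.1.** *Assume $p(n^{-1/(k+1)}+\lambda_1)\le n^{-2\delta}$ for large $n$. With probability tending to one, $J$ has a local maximizer with $\widehat\beta\in B_n$, and every critical point with $\widehat\beta\in B_n$ satisfies*
$$\|\widehat\beta-\beta^*\|\le\sqrt p\,\{n^{-1/(k+1)}(\log n)^C+C\lambda_1\}.$$
*If $q\le k+1$, the bound improves to $O_P\{\sqrt p\,(n^{-1/2}+\lambda_1)\}$.*

The next two theorems show that no choice among the critical points improves the exponent.

**Theorem 3.2.** *Assume (A). Let $p$ be fixed, let $\lambda_1=0$, and let $X$ contain at least $q+2$ auxiliary covariates. With probability tending to one, every critical point satisfies*
$$\|\widehat\beta-\beta^*\|\ge n^{-1/(k+1)}(\log n)^{-C}.$$

Under (B), put $S=t_{\gamma^*}(U)$ and $A=\mathbb E(S^{-k}XX^T)$, and let $I$ be the index of the smallest $S_i$. The function $t_{\gamma^*}$ vanishes at a single vertex $v$ of $K$. Since $I$ depends only on the design, $e_I$ converges in law to $\mathcal N(0,\sigma^2(v))$.

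**Theorem 3.3.** *Assume (B) and let $p$ be fixed.*

*(i) For any $\lambda_1\ge0$, the infimum of $n^{1/(k+1)}\|\widehat\beta-\beta^*\|$ over all critical points is bounded away from zero in probability.*

*(ii) If $\lambda_1=o(n^{-1/(k+1)})$, then uniformly over the critical points with $\widehat\beta\in B_n$,*
$$n^{1/(k+1)}(\widehat\beta-\beta^*)=\Lambda^{k/(k+1)}A^{-1}X_I\,\frac{\operatorname{sign}(e_I)}{|e_I|^{(k-1)/(k+1)}}+o_P(1). \tag{3.1}$$

For the square-root link, the leading term in (3.1) is $\Lambda^{2/3}A^{-1}X_I/\sqrt[3]{e_I}$. The same observation also spoils variable selection.

**Theorem 3.4.** *Assume (B) and let $p$ be fixed. With probability tending to one, the following hold at every critical point with $\widehat\beta\in B_n$.*

*(i) If an auxiliary covariate $W$ is added to the dispersion submodel, its estimated coefficient is nonzero. This is so for any $\lambda_1\ge0$ and any $\lambda_2\to0$.*

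*(ii) In the original model, if $\lambda_1=o(n^{-1/(k+1)})$, every auxiliary mean covariate with $\beta_j^*=0$ has $\widehat\beta_j\ne0$.*

The last theorem shows that the restriction on $p$ in Theorem 3.1 has the right exponent, for solutions whose dispersion part converges to $\gamma^*$.

**Theorem 3.5.** *Assume (B) and $q>2k$, and let all mean covariates other than the intercept be auxiliary. Suppose that $p/n^{1/(k+1)}\to\infty$, $p\le n^{1/2-\delta}$ and $p\lambda_1\to0$. For any $\eta_n\to0$, with probability tending to one, $J$ has no critical point with $\|\gamma-\gamma^*\|\le\eta_n$.*

**Remark 3.1.** For $k>4$, take $n^{1/(k+1)}\ll p\ll n^{1/5}$, all $\beta_j^*=1/p$, and $\sqrt{p/n}\ll\lambda_1,\lambda_2\ll1/p$. With the true models of Proposition 4.2 and $q>2k$, Theorem 3.5 then applies within the growth, signal and tuning conditions of Theorems 4.1 and 4.2 of [1].

The proofs use two lemmas. A *cut* is the set of indices of the $U_i$ that lie in an open or closed halfspace. Put $L=\lceil\log^2n\rceil$ and
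$$\mathcal E=\Big\{i:\prod_j(1-|U_{ij}|)\le3\cdot2^qL/n\Big\}.$$

**Lemma 3.1.** *Let $D$ be a given index set, depending only on $U_1,\dots,U_n$. With probability tending to one, for all cuts $H$ and all $\beta\in B_n$:*

*(a) $\|\sum_{i\in H\setminus D}e_iX_i\|\le C(p\,|H\setminus D|\log n)^{1/2}$;*

*(b) $\sum_{i\in H}r_i^2\ge c|H|$ if $|H|\ge L$, and $H\subset\mathcal E$ otherwise;*

*(c) $|\mathcal E|\le(\log n)^C$, and $|e_i|,|r_i|\in[(\log n)^{-C},\log n]$ for $i\in\mathcal E$.*

*Proof.* There are at most $(n+1)^{q+1}$ cuts. Condition on the covariates. A Gaussian tail bound and a union bound over cuts and coordinates give (a). The inequality $P(\chi_m^2\le m/2)\le e^{-m/16}$ gives the first part of (b) in the same way.

The relative Vapnik–Chervonenkis inequalities ([3], Theorem 5.1) imply that, with probability tending to one, all halfspaces $Q$ satisfy
$$P(Q)\le2\mathbb P_n(Q)+C\frac{\log n}{n},\qquad \mathbb P_n(Q)\le2P(Q)+C\frac{\log n}{n}. \tag{3.2}$$
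A halfspace with fewer than $L$ design points therefore has probability at most $3L/n$. If it contains $u\in K$, it contains the box spanned by $u$ and some vertex of $K$. That box has probability at least $2^{-q}\prod_j(1-|u_j|)$. This proves the rest of (b).

Finally, $P\{\prod_j(1-|U_j|)\le x\}=O(x\log^{q-1}(1/x))$, so $\mathbb E|\mathcal E|=O(\log^{q+1}n)$. The expected number of $i\in\mathcal E$ with $|e_i|\le(\log n)^{-q-2}$ or $|e_i|\ge\frac12\log n$ tends to zero. This gives (c). ∎

Suppose that $a_i\ge0$ is a nonincreasing function of $t_i$ and that $\sum_{i\notin D}a_i^\alpha\le nM^\alpha$. The $j$th largest weight outside $D$ satisfies $a_{(j)}\le M(n/j)^{1/\alpha}$. Summation by parts and (a) give
$$\Big\|\frac1n\sum_{i\notin D}a_ie_iX_i\Big\|\le\frac{C\sqrt{p\log n}}n\sum_j\frac{a_{(j)}}{\sqrt j}\le CM\sqrt p\;n^{\max(1/\alpha,\,1/2)-1}(\log n)^{3/2}. \tag{3.3}$$

Let $G_n$ be the event on which (3.2) and Lemma 3.1 hold, for $D=\emptyset$ and $D=\mathcal E$, together with the following requirement. On all halfspaces, the empirical measure of the $U_i$ and its $e_i^2$-weighted version are within $\epsilon_n$ of $P$ and $\sigma^2P$, respectively. By the uniform law of large numbers, $P(G_n)\to1$ if $\epsilon_n\to0$ slowly enough.

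An *admissible sequence* consists, for infinitely many $n$, of an outcome in $G_n$ and a point $(\beta_n,\gamma_n)\in\mathcal R_n$. Along such a sequence the two measures converge uniformly on halfspaces, hence weakly. The same is true with $r_i^2$ in place of $e_i^2$.

**Lemma 3.2.** *For large $n$, on $G_n$, all points of $\mathcal R_n$ satisfy*
$$\|\gamma\|\le C,\qquad \mathbb P_nt^{-k}\le C,\qquad \mathbb P_nt^{-k-1}\le(\log n)^C.$$
*If $\gamma_n\to\gamma$ along an admissible sequence, then $\gamma$ is pseudo-true and $\mathbb P_nt_{\gamma_n}^{-1}\to\mathbb Et_\gamma^{-1}$.*

*Proof.* By (2.2), $M:=\mathbb P_n(r^2t^{-k-1})=\mathbb P_nt^{-1}$. Let $\tau$ be the $L$th smallest $t_i$. We have
$$\max(t_i,\tau)^{-k-1}=(k+1)\int_\tau^\infty s^{-k-2}\,1(t_i\le s)\,ds .$$
Lemma 3.1(b) and (c) therefore give
$$\mathbb P_n\max(t,\tau)^{-k-1}\le CM,\qquad \frac1n\sum_{t_i<\tau}t_i^{-k-1}\le M(\log n)^C.$$
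The second sum has fewer than $L$ terms. By the inequalities of Jensen and Hölder,
$$M^k\le\mathbb P_nt^{-k}\le CM^{k/(k+1)}+\{M(\log n)^C\}^{k/(k+1)}(L/n)^{1/(k+1)}\le CM^{k/(k+1)}.$$
Hence $M\le C$, and both moment bounds follow.

By (2.2), $\mathbb P_n(r^2t^{-k})\to1$. For any $R>0$,
$$\mathbb P_n(r^2t^{-k})\le M^{k/(k+1)}\big[\mathbb P_n\{r^21(0<t\le R)\}\big]^{1/(k+1)}+CR^{-k}.$$
Taking $R$ large and fixed gives $P(|t_\gamma|\le R)\ge c$. This probability tends to zero as $\|\gamma\|\to\infty$, so $\|\gamma\|\le C$.

Now let $\gamma_n\to\gamma$. Every open subset of $K$ eventually contains a design point, so $t_\gamma\ge0$. Averages in which $t$ is replaced by $\max(t,\eta)$ converge to their population values. The truncation changes $\mathbb P_nt^{-1}$ by at most $C\eta^{k-1}$ and $\mathbb P_n(r^2t^{-k})$ by at most $C\eta$. Letting $\eta\downarrow0$, we obtain $\mathbb E(\sigma^2t_\gamma^{-k})=1$ and, for affine $f\ge0$,
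$$\mathbb E(f\sigma^2t_\gamma^{-k-1})\le\liminf\mathbb P_n(fr^2t^{-k-1})=\lim\mathbb P_n(f/t)=\mathbb E(f/t_\gamma)<\infty .$$
The first equality uses (2.2). This proves (2.3). ∎

*Proof of Theorem 3.1.* In Frobenius norm, $\mathbb P_nXX^T-\mathbb EXX^T$ is $O_P(p/\sqrt n)=o_P(1)$. Also $w_i\ge c$ on $\mathcal R_n$. So the eigenvalues of $\mathbb P_n(wXX^T)$ exceed $c$ with probability tending to one.

Let $b(\gamma)$ be the weighted least squares estimator with weights $w_i$. Lemma 3.2 and (3.3), with $\alpha=(k+1)/k$, give
$$\|b(\gamma)-\beta^*\|\le\sqrt p\,n^{-1/(k+1)}(\log n)^C\quad\text{on }\mathcal R_n. \tag{3.4}$$
At a critical point, (2.1) gives $\|\widehat\beta-b(\widehat\gamma)\|\le C\sqrt p\,\lambda_1$. This proves the bound.

For existence, note that the indices attaining $t_{\min}=\min_it_i$ form a cut. On $B_n\times\Gamma_n$, Lemma 3.1 gives
$$-2J\ge nk\log t_{\min}+(\log n)^{-C}t_{\min}^{-k}.$$
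On a superlevel set of $J$, this bounds $t_{\min}$ away from zero. The term $\sum_i\log t_i$ then bounds $\max_it_i$, and hence $\gamma$, because the $Z_i$ span $\mathbb R^{q+1}$. Thus $J$ attains its maximum over $B_n\times\Gamma_n$, at a point $(\widehat\beta,\widehat\gamma)\in\mathcal R_n$.

By (3.4), $b=b(\widehat\gamma)$ lies in $B_n$. The inequality $J(\widehat\beta,\widehat\gamma)\ge J(b,\widehat\gamma)$ gives $c\|\widehat\beta-b\|^2\le\sqrt p\,\lambda_1\|\widehat\beta-b\|$. By the assumption on $p$ and $\lambda_1$, the point $\widehat\beta$ is interior to $B_n$. We have found a local maximizer.

If $q\le k+1$, all pseudo-true functions are positive on $K$ by (F2). Then $\min_Kt_\gamma\ge c$ on $\mathcal R_n$, on $G_n$ and for large $n$, since otherwise an admissible sequence would contradict Lemma 3.2. On this set of $\gamma$, the centered functions $t_\gamma^{-k}eX_j$ are Lipschitz in $\gamma$, with envelope and Lipschitz constant $C|e|$. The entropy maximal inequality ([11], Theorem 2.14.1) bounds $\mathbb E\sup_\gamma|\mathbb P_n(weX_j)|^2$ by $C/n$. Summing over $j$ replaces (3.4) by $O_P(\sqrt{p/n})$. ∎

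Together with Lemma 3.2, this also shows that a pseudo-true value always exists.

*Proof of Theorem 3.2.* We first exclude cancellation among the extreme observations. Let $X'$ collect $q+2$ auxiliary covariates. We claim that, with probability tending to one,
$$\Big\|\sum_{i\in\mathcal E}w_ie_iX_i'\Big\|\ge(\log n)^{-C}\max_{i\in\mathcal E}w_i\quad\text{for all }\gamma\in\Gamma_n. \tag{3.5}$$

Condition on the $U_i$ and $e_i$, subject to Lemma 3.1(c). The vector $(w_i/\max_{\mathcal E}w)_{i\in\mathcal E}$ has entries $f(U_i)^{-k}\in(0,1]$ for an affine $f$. Its cell in a grid of mesh $\eta$ is determined by the position of $f$ relative to at most $|\mathcal E|/\eta$ hyperplanes in $\mathbb R^{q+1}$. These vectors therefore contain a sup-norm $\eta$-net of size at most $C(|\mathcal E|/\eta)^{q+1}$.

Passing to the net changes the normalized sum by at most $\eta(\log n)^{C_1}$. Each vector of the net has an entry equal to one. Using the density of the corresponding $X_i'$, the norm of its sum is below $2\eta(\log n)^{C_1}$ with probability at most $\{\eta(\log n)^C\}^{q+2}$. Take $\eta=(\log n)^{-C_2}$ with $C_2$ large. A union bound proves (3.5).

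Fix $\kappa\in(k+1,\lfloor k\rfloor+2)$. Add to $G_n$ the event (3.5) and a bound on a fixed, sufficiently high empirical moment of $e$. If the theorem fails, there is an admissible sequence of critical points violating its bound, and we may assume $\gamma_n\to\gamma$. By (A), (F1) and (F2), $t_\gamma$ has a zero and $q_0>\kappa$ nonzero slopes. Write
$$t_{\gamma_n}=\sum_{j\ge1:\,\gamma_j\ne0}|\gamma_{nj}|\{1+\operatorname{sign}(\gamma_j)U_j\}-T_n,$$
where $T_n$ depends only on the other coordinates and tends to zero uniformly. For small $s\ge0$, with a bounded factor $c_n$,
$$P(t_{\gamma_n}\le s)=c_n\mathbb E(s+T_n)_+^{q_0}\le C\{s^{q_0}+P(t_{\gamma_n}\le0)\}.$$
The resulting bound extends to all $s\ge0$ by enlarging $C$.

No design point has $t_i\le0$, so (3.2) gives $\#\{i:t_i\le s\}\le C(ns^{q_0}+\log n)$. For $j\ge L$, the $j$th smallest $t_i$ is thus at least $c(j/n)^{1/q_0}$. Since $t_i\ge\tau$ outside $\mathcal E$,
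$$\sum_{i\notin\mathcal E}t_i^{-\kappa}=O(n). \tag{3.6}$$
By Hölder's inequality, the terms $r_i^2t_i^{-k-1}$ outside $\mathcal E$ are uniformly integrable. Their average therefore tends to $\mathbb E(\sigma^2t_\gamma^{-k-1})$. Now $\mathbb P_n\psi=0$ and Lemma 3.2 give
$$\frac1n\sum_{i\in\mathcal E}r_i^2t_i^{-k-1}\to\Lambda>0 .$$
By Lemma 3.1(c), $\max_{\mathcal E}w_i\ge n^{k/(k+1)}(\log n)^{-C}$ eventually.

By (3.3) and (3.6), the indices outside $\mathcal E$ contribute to $\mathbb P_n(weX)$ an amount polynomially smaller than $n^{-1/(k+1)}$. Thus (3.5) yields $\|\mathbb P_n(weX)\|\ge n^{-1/(k+1)}(\log n)^{-C}$ eventually, with $C$ independent of the sequence. On the other hand, (2.1) and $\mathbb P_nw\le C$ give $\|\mathbb P_n(weX)\|\le C\|\beta_n-\beta^*\|$. This is a contradiction if the exponent in the theorem is large enough. ∎

*Proof of Theorem 3.3.* Let $\eta_n\to0$. The following statements are uniform over $\gamma\in\Gamma_n$ with $\|\gamma-\gamma^*\|\le\eta_n$. Since no slope of $\gamma^*$ vanishes,
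$$t_i-t_\gamma(v)=\sum_{j\ge1}|\gamma_j|\,|U_{ij}-v_j|=\{1+o(1)\}S_i$$
uniformly in $i$. Hence $t_i>t_i-t_I\ge S_i-S_I-o(S_i)$. By (F2), the $q$th power of $S_I/\min_{i\ne I}S_i$ is asymptotically uniform on $(0,1)$. Therefore
$$\max_{i\ne I}S_i/t_i=O_P(1). \tag{3.7}$$
For any function $V$ of an observation and any $\kappa>0$ with $\mathbb E(|V|S^{-\kappa})<\infty$, it follows that
$$\frac1n\sum_{i\ne I}V_it_i^{-\kappa}=\mathbb E(VS^{-\kappa})+o_P(1). \tag{3.8}$$
Indeed, $t_i/S_i\to1$ uniformly on $\{S_i\ge\eta\}$, and (3.7) bounds the remaining terms by $O_P(1)\,\mathbb P_n\{|V|S^{-\kappa}1(S<\eta)\}$.

By Lemma 3.2 and (B), a suitable $\eta_n$ covers all of $\mathcal R_n$ on $G_n$. Since $q>k+1$ and $|r_i-e_i|\le n^{-\delta}$, every bounded covariate $V$ satisfies, uniformly on $\mathcal R_n$,
$$\mathbb P_n(V\psi)=\mathbb E(V\bar\psi_S)+V_I\psi_I/n+o_P(1). \tag{3.9}$$
Taking $V=1$ gives
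$$-\psi_I/n=(r_I^2-t_I^k)\,t_I^{-k-1}/n=\Lambda+o_P(1). \tag{3.10}$$
The variable $|e_I|$ is bounded away from zero and infinity in probability. So $t_I=o_P(1)$, and
$$w_I=(n\Lambda/e_I^2)^{k/(k+1)}\{1+o_P(1)\}.$$

In particular $w_I=o_P(n)$, and (3.8) gives $\mathbb P_n(wXX^T)=A+o_P(1)$. Choose $\kappa\in(k+1,q)$. By (3.8), we may apply (3.3) with $D=\{I\}$, $\alpha=\kappa/k$ and $M=O_P(1)$. This gives
$$\mathbb P_n(weX)=w_Ie_IX_I/n+o_P(n^{-1/(k+1)}). \tag{3.11}$$
Thus $b(\gamma)$ has the expansion (3.1) uniformly on $\mathcal R_n$. Part (ii) follows because $\widehat\beta-b(\widehat\gamma)=O_P(\lambda_1)$.

For (i), critical points outside $B_n$ satisfy the claim trivially. For the others, the intercept equation in (2.1) gives $|\mathbb P_n(we)|\le C\|\widehat\beta-\beta^*\|$, whatever $\lambda_1$ is. The intercept component of (3.11) completes the proof. ∎

*Proof of Theorem 3.4.* Suppose that the coefficient of $W$ is zero. The remaining coefficients then form a point of $\mathcal R_n$, and the first-order condition for $W$ requires $|\mathbb P_n(W\psi)|\le2\lambda_2/k\to0$. But $\mathbb E(W\bar\psi_S)=0$, so (3.9) and (3.10) give
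$$\mathbb P_n(W\psi)=-\Lambda W_I+o_P(1).$$
As $W_I$ is uniform on $[-1,1]$, the probability that such a point exists tends to zero. This proves (i).

In (ii), the $j$th row of $A$ vanishes off the diagonal, so $(A^{-1}X_I)_j=X_{Ij}/A_{jj}$. The $j$th component of (3.1) then has a limit law with no atom at zero. ∎

*Proof of Theorem 3.5.* Consider a critical point with $\|\gamma-\gamma^*\|\le\eta_n$. Relation (3.7) does not involve $X$ and remains valid, as does (3.8) for functions of $(U,e)$.

Put $A_n=n^{-1}\sum_{i\ne I}w_iX_iX_i^T$. As before, $\|A_n^{-1}\|=O_P(1)$. Since $\mathbb ES^{-2k}<\infty$, the matrix $\mathbb P_n(S^{-k}XX^T)$ is within $O_P(p/\sqrt n)$ of its expectation, which is diagonal and bounded. By (3.7), $\|A_n\|=O_P(1)$. Also $\|X_I\|^2/p\to1/3$ in probability. Hence $h=X_I^TA_n^{-1}X_I/n$ satisfies $1/h=O_P(n/p)$.

Define
$$\widetilde\beta=\beta^*+A_n^{-1}\Big\{\frac1n\sum_{i\ne I}w_ie_iX_i-\mathbb P_n(wrX)\Big\},\qquad \widetilde r=Y_I-X_I^T\widetilde\beta .$$
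By (2.1) and (3.3) with $\alpha=2$, we have $\|\widetilde\beta-\beta^*\|=o_P(p^{-1/2})$, so $\widetilde r=O_P(1)$. Direct substitution gives the leave-one-out identities
$$\beta-\widetilde\beta=\frac{w_Ir_I}{n}A_n^{-1}X_I,\qquad w_Ir_I=\frac{\widetilde r}{t_I^k+h}.$$
They imply $\|\beta-\beta^*\|=O_P(p^{-1/2})$ and
$$r_I^2t_I^{-k-1}=\frac{\widetilde r^{\,2}\,t_I^{k-1}}{(t_I^k+h)^2}\le\widetilde r^{\,2}h^{-(k+1)/k}=O_P\{(n/p)^{(k+1)/k}\}=o_P(n).$$

Furthermore, $\max_i|r_i-e_i|=O_P(1)$ and $\mathbb P_n(r-e)^2=o_P(1)$. Hölder's inequality and (3.8), with $\kappa\in(k+1,q)$, give $n^{-1}\sum_{i\ne I}(r_i-e_i)^2t_i^{-k-1}=o_P(1)$. By Cauchy–Schwarz, $n^{-1}\sum_{i\ne I}\psi_i=\Lambda+o_P(1)$. Thus $\mathbb P_n\psi\ge\Lambda-o_P(1)$, which contradicts (2.2). ∎

## 4. Examples

### 4.1. Log-linear variances

Condition (A) holds whenever a log-linear variance has enough total signal. Let $m(b)=\coth b-1/b$, with $m(0)=0$. This is the mean of the density proportional to $e^{bx}$ on $[-1,1]$.

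**Proposition 4.1.** *If $\sigma^2=\exp(b_0+\sum_jb_jU_j)$ and $\sum_{j=1}^qm(|b_j|)>2k+3$, then (A) holds.*

*Proof.* By reflection we may assume $b_j\ge0$. We integrate by parts against the Stein kernel
$$g_b(x)=e^{-bx}\int_{-1}^x\{m(b)-s\}e^{bs}\,ds .$$
It vanishes at $\pm1$ and satisfies $0\le g_b(x)\le2(1+x)$ and $g_0(x)\le1-x$.

Suppose that $t=t_\gamma$ is pseudo-true with $\Lambda=0$. By (F1), $U$ has the same mean under the laws $P_1$ and $P_2$ with densities proportional to $t^{-1}$ and $\sigma^2t^{-k-1}$. By (F2), $t$ is positive on almost every closed coordinate segment of $K$. Integration along these segments gives
$$\mathbb E_1U_j=-\mathbb E_1\{\gamma_jg_0(U_j)/t\},\qquad m(b_j)-\mathbb E_2U_j=(k+1)\mathbb E_2\{\gamma_jg_{b_j}(U_j)/t\}.$$
Since $t\ge0$ on $K$, we have $t\ge\sum_{j\ge1}|\gamma_j|\{1+\operatorname{sign}(\gamma_j)U_j\}$. Summed over $j$, the two right-hand sides are therefore at most $1$ and $2(k+1)$. Adding them gives $\sum_jm(b_j)\le2k+3$, a contradiction. ∎

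### 4.2. Models with an exact limit law

Write $\bar U=q^{-1}\sum_jU_j$.

**Proposition 4.2.** *Condition (B) holds in each of the following cases.*

*(i) $\sigma^2=\exp(b\bar U)$, where $b>k$ and $q$ is sufficiently large given $b$ and $k$.*

*(ii) $\sigma^2=(1+\eta+\bar U)^{k'}$, where $q>k+1$ is arbitrary, $k'>k$ is sufficiently close to $k$, and $\eta>0$ is sufficiently small given $k'$.*

Case (ii) shows that the bound $q\le k+1$ in Theorem 3.1 is sharp, and that an arbitrarily small error in the exponent of the link suffices.

*Proof.* In case (i), let $q\to\infty$ and put $f_0=1$. In case (ii), let $(k',\eta)\to(k,0)$ and put $f_0=1+\bar U$. In both cases $\omega=\sigma^2f_0^{-k}\to1$ in probability.

*Localization.* Let $t$ be any pseudo-true function and $R=f_0/t$. By (2.3),
$$\mathbb E\{(R-1)(\omega R^k-1)\}=-\mathbb E\{(f_0-t)\bar\psi_t\}\le0 .$$
The integrand is negative only when $R$ lies between $1$ and $\omega^{-1/k}$. Its negative part is thus at most $|\omega^{-1/k}-1|\,|\omega-1|\le Cf_0^{-k}$, and tends to zero in $L^1$. So does its positive part, whence $R\to1$ in probability.

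Every affine $f$ satisfies $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $\mathbb E(t-f_0)^2\to0$. The coefficient vector of $t-f_0$ therefore tends to zero in Euclidean norm.

In case (ii) this gives $t\ge cf_0$. In case (i), use $(1-e^{-2x})/(2x)\le(1+x)^{-1}$ and the monotonicity of $\log(1+x)/x$. They give
$$\mathbb Ee^{-st}\le(1+s\epsilon)^{-\gamma_0/\epsilon}\quad\text{whenever }\max_{j\ge1}|\gamma_j|\le\epsilon .$$
Integrating against $s^{\kappa-1}$, with $\epsilon$ small, shows that each fixed moment $\mathbb Et^{-\kappa}$ is eventually bounded.

*Uniqueness.* Suppose that $t$ and $t'$ are distinct pseudo-true functions. Put $f=t'-t$ and
$$\chi_s=\min\{(k+1)\sigma^2(t+sf)^{-k-2},\,2f_0^{-2}\}-(t+sf)^{-2}.$$
By (2.3) and differentiation along the segment,
$$0\ge\mathbb E\{f(\bar\psi_{t'}-\bar\psi_t)\}\ge\int_0^1\mathbb E(f^2\chi_s)\,ds .$$
Uniformly in $s$, $\chi_s\to f_0^{-2}\ge1/4$ in probability. In case (i) the convergence holds in $L^2$, by the moment bounds. In case (ii) it holds in $L^1$, since $|\chi_s|\le Cf_0^{-2}$. Use $\mathbb Ef^4\le3(\mathbb Ef^2)^2$ in the first case, and $\sup_Kf^2\le C\,\mathbb Ef^2$ in the second. The integral is then eventually positive, a contradiction.

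By uniqueness and permutation invariance, $t$ is an affine function of $\bar U$. It remains to prove $\Lambda>0$, because $t$ then has a zero and its common slope is nonzero.

*Case (i).* Write $t=\gamma_0(1+\theta\bar U)$, where $|\theta|\le1$ and $\gamma_0\to1$. Then $\gamma_0\bar\psi_t=F(\bar U)$, with
$$F(x)=(1+\theta x)^{-1}-\gamma_0^{-k}e^{bx}(1+\theta x)^{-k-1},\qquad F'(0)=k\theta-b+o(1).$$
Taylor's formula, the negative moment bounds and $\mathbb E\bar U^6=O(q^{-3})$ give
$$\mathbb E\{\bar UF(\bar U)\}=F'(0)/(3q)+O(q^{-3/2}).$$
As $b>k$, this is negative for large $q$. By (F1), $\Lambda>0$.

*Case (ii).* Fix $k'$ and suppose that $\Lambda=0$ along a sequence $\eta\downarrow0$. Pass to a convergent subsequence, using $t\ge cf_0$ and $\mathbb Ef_0^{-k-1}<\infty$ for domination. The limit $t=c_0+c_1f_0$ has $c_0\ge0$ and $c_1>0$. It satisfies $\mathbb E(f\bar\psi_t)=0$ for all affine $f$, with $\sigma^2=f_0^{k'}$.

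The ratio $x^{k'}/(c_0+c_1x)^k$ increases strictly from $0$ to $\infty$. So $\bar\psi_t$ has the sign of $x_0-f_0$ for some $x_0>0$. Then $\mathbb E\{(x_0-f_0)\bar\psi_t\}>0$, a contradiction. ∎

## 5. Further extensions and discussion

### 5.1. Alternating algorithms

Expansion (3.1) was proved for $b(\gamma)$ on all of $\mathcal R_n$. Under (B), with $p$ fixed, start from ordinary least squares and alternate exact dispersion fits with unpenalized weighted least squares. Every weighted iterate then satisfies (3.1). The root-$n$ rate is lost at the first reweighting, so stopping after one or two cycles does not help.

### 5.2. Bounding the fitted dispersion

The boundedness proviso in Section 8.4.1 of [1] may be read as including a positive lower bound on the fitted dispersion. On that reading, our examples show that the proviso does not follow from regularity of the true model. Imposing it restores the rate. If $\gamma$ is restricted to a compact set on which $\min_Kt_\gamma\ge c$, the last step in the proof of Theorem 3.1 gives root-$n$ consistency for fixed $p$ and an unpenalized mean.

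### 5.3. Remaining questions

We have treated the normal model with a fixed number of uniform dispersion covariates. The other proper dispersion models remain open. Under (A) alone, our lower bound uses auxiliary covariates and leaves a logarithmic gap. Theorem 3.5 does not exclude critical points whose dispersion part stays away from $\gamma^*$.

## Appendix: Regularity conditions

1. The numbers $k>1$ and $q\ge1$ are fixed, and $U$ is uniform on $K$.
2. The function $\sigma$ is continuous and positive on $K$ and does not depend on $n$. The variable $\xi\sim\mathcal N(0,1)$ is independent of $(X,U)$.
3. The vector $X\in[-1,1]^p$, with $p\le n$, has one component equal to one. The eigenvalues of $\mathbb EXX^T$ are bounded away from zero. The vectors $X$ and $U$ may overlap.
4. When $p$ is fixed, the law of $(Y,X,U)$ does not depend on $n$.
5. The tuning parameters $\lambda_1,\lambda_2\ge0$ are deterministic, and $\lambda_2\to0$.
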